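\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nG}[1]{\|#1\|_{\m{G}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\title{A sliding alternating direction multiplier method for separable
convex optimization: convergence without smoothness and blockwise
oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
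\maketitle

\begin{abstract}
An inexact alternating direction multiplier method (ADMM) with back
substitution is developed for linearly constrained separable convex problems
with any number of blocks. Each block runs an accelerated gradient loop whose
steps may be shorter or longer than one ADMM sweep. The primal and dual
iterates converge when the linearized terms are arbitrary finite convex
functions, with no rank condition. If these terms have H\"older continuous
gradients with exponents $\nu_i\in(0,1]$, then accuracy $\epsilon$ is reached
with $O(1/\epsilon)$ sweeps and $O(\epsilon^{-2/(1+3\nu_i)})$ gradient
evaluations in block $i$. These orders are sharp in the worst case, and they
improve from $O$ to $o$ on each fixed problem. For Lipschitz gradients, the
order $1/\epsilon$ gradient count of the inexact ADMMs of Hager and Zhang is
thus reduced to $1/\sqrt{\epsilon}$. Faster rates, including linear convergence
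in total work, hold under error bounds. The method is not given any smoothness
constant, exponent, distance estimate, or target accuracy.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{Prob}
\min\;\Phi(\m{x})=\sum_{i=1}^m f_i(\m{x}_i)+h_i(\m{x}_i)
\quad\mbox{subject to}\quad
\m{Ax}=\sum_{i=1}^m\m{A}_i\m{x}_i=\m{b},
\end{equation}
where $f_i:\R^{n_i}\to\R$ is convex, $h_i$ is closed, proper, and convex, and
$\m{A}_i$ is any $N$ by $n_i$ matrix. The term $h_i$ is kept intact in the
subproblems. The term $f_i$ is available only through an oracle, and one
\emph{call} returns its value and one subgradient at a given point. The
Lagrangian and the optimality map of (\ref{Prob}) are
\[
\C{L}(\m{x},\la)=\Phi(\m{x})+\ip{\la}{\m{Ax}-\m{b}},\qquad
T(\m{x},\la)=(\partial\Phi(\m{x})+\m{A}\tr\la)\times\{\m{b}-\m{Ax}\}.
\]
Our only further standing assumption is that the set
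$\C{W}^*=T^{-1}(\m{0})$ of saddle points of $\C{L}$ is nonempty.

A \emph{sweep} of the alternating direction multiplier method (ADMM)
\cite{GM} minimizes the augmented Lagrangian over each block in turn and then
updates the multiplier. For $m\ge3$ this can diverge \cite{CHYY}, and He, Tao,
and Yuan \cite{HTY} restored convergence with a back substitution step. Inexact
minimization has been treated through summable errors \cite{EB} and through
relative errors \cite{EY}. Hager and Zhang \cite{HZ16} combined back
substitution with gradient inner loops, a line search, and an adaptive accuracy
condition. Their schemes are called generalized, multistep, and accelerated
BOSVS (Bregman operator splitting with variable stepsize). Their main result is
that the iterates converge to a point of $\C{W}^*$ if every $\nabla f_i$ is
Lipschitz continuous and the $\m{A}_i$ have independent columns ($i\ge2$
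suffices for generalized BOSVS). In \cite{HZ20} they removed the rank condition
by a proximal term. They also proved an ergodic $O(1/k)$ rate, an $O(1/k^2)$
rate under strong convexity, and linear convergence under an error bound, where
$k$ counts sweeps. For two blocks, Jang, Sun, Yin, and Ryu \cite{ALiA} recently
obtained convergence of the iterates with adaptive stepsizes and locally
Lipschitz gradients. All these gradient based schemes evaluate each
$\nabla f_i$ at least once per sweep.

Gradient sliding, introduced by Lan \cite{Lan}, separates the number of
gradient evaluations from the number of other operations. Lan, Ouyang, and Zhou
\cite{LOZ} solve smooth linearly constrained problems with
$O(1/\sqrt\epsilon)$ gradients and $O(1/\epsilon)$ matrix products. Zoll and
Grimmer \cite{ZG} treat compositions of terms with different smoothness, and
Nguyen and Gasnikov \cite{NG} give componentwise bounds for H\"older smooth
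bilinear saddle point problems. These methods are supplied with smoothness
constants. Wu, Ouyang, Zhang, and Luo \cite{WOZL} recently removed this
requirement for the minimization of a H\"older smooth plus a smooth function
over a simple set, with the target accuracy as an input. Convergence of the
iterates together with little-$o$ rates is known for accelerated augmented
Lagrangian methods \cite{HHXF}, which do not split the constraint.

We modify accelerated BOSVS to obtain a single method, \emph{sliding BOSVS},
with the following properties.
\begin{enumerate}
\item Its outer iterates converge to a point of $\C{W}^*$ for all finite convex
$f_i$ and all $\m{A}_i$. No differentiability or growth condition is needed.
If the gradients are Lipschitz, as in \cite{HZ16,HZ20}, then the iterates of
the individual sweeps converge as well (Theorem~\ref{thm-global}).
\item If each $f_i$ has a H\"older exponent $\nu_i\in[0,1]$, then objective
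error and constraint violation at most $\epsilon$ are reached after
$o(1/\epsilon)$ sweeps. Block $i$ makes $o(\epsilon^{-2/(1+3\nu_i)})$ calls if
$\nu_i>0$, however rough the other blocks are, and
$O(\epsilon^{-2}\log(1/\epsilon))$ calls if $\nu_i=0$
(Theorem~\ref{thm-work}). Work rejected by the line search is included.
\item If $T$ satisfies a H\"older error bound, then the rates improve with no
change to the method. With Lipschitz gradients and a Lipschitz error bound, the
total work is $O(\log(1/\epsilon))$ (Theorem~\ref{thm-eb}).
\end{enumerate}
With Lipschitz gradients, the methods of \cite{HZ16,HZ20} need on the order of
$1/\epsilon$ gradients in the worst case (Remark~\ref{rem-lower}), while
sliding BOSVS needs $O(1/\sqrt\epsilon)$. To our knowledge, no earlier method
for (\ref{Prob}) attains these blockwise orders without knowing the smoothness
of the $f_i$. We also know of no earlier proof that a method with these
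separate work bounds has convergent primal and dual iterates, even for known
constants.

Several ingredients are borrowed. The sweep and its basic inequality come from
\cite{HTY,HZ16,HZ20}. Freezing a gradient and a proximal center over several
iterations is the sliding idea of \cite{Lan,LOZ}, and blocks with different
update rates appear in \cite{ZJ}. The additive slack in the line search is
Nesterov's device for H\"older smoothness \cite{Nes}. Charging errors to the
movement of the iterates follows the relative error methods \cite{SS,HZ16}, and
restarts are a familiar way to exploit error bounds \cite{NN,RdA,AHLL}. The new
elements are a line search that acts on groups of sweeps and an outer rule for
the restart point and the error allowance. In a run of $K$ sweeps, the groups
have length $O(\sqrt K)$. This makes a rejection cheap, and it lets the states
at the ends of the groups control the average of all $K$ iterates.

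Section~\ref{sec-structure} gives the outer iteration.
Section~\ref{sec-sliding} gives the inner loop and proves global convergence.
Section~\ref{sec-work} bounds the work, and Section~\ref{sec-eb} treats error
bounds.

\subsection{Notation}
The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$,
and $\|\m{x}\|_{\m{B}}^2=\m{x}\tr\m{Bx}$ for positive definite $\m{B}$.
The relation $\m{B}\succeq\m{B}'$ means that $\m{B}-\m{B}'$ is positive
semidefinite. The optimal value of (\ref{Prob}) is $\Phi^*$. A \emph{state} is
a triple $\m{w}=(\m{x},\m{y},\la)$ of two primal vectors and a multiplier. With
a pair $(\m{v},\la)$ we associate the state $[\m{v},\la]=(\m{v},\m{v},\la)$,
and $[\C{W}^*]$ is the set of states associated with $\C{W}^*$. The letter $C$
denotes constants that depend only on $\m{A}$ and on the parameters $\m{H}$,
$\rho$, $\delta$, $\alpha$ introduced below.

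\section{Algorithm Structure}\label{sec-structure}

Fix any $\rho,\delta>0$ and $\alpha\in(0,1)$. Following \cite{HZ20}, choose
symmetric positive definite matrices $\m{H}_i\succeq\m{A}_i\tr\m{A}_i$. The
choice $\m{H}_i=\m{A}_i\tr\m{A}_i+\m{I}$ is always available. If $\m{A}_i$ has
independent columns, then $\m{H}_i=\m{A}_i\tr\m{A}_i$ gives the subproblems of
\cite{HZ16}. If $\m{H}_i$ is a multiple of $\m{I}$, then each subproblem is a
proximal step for $h_i$. Let $\m{H}$ be block diagonal with blocks $\m{H}_i$,
and define
\[
\m{M}_{ij}=\begin{cases}\m{A}_i\tr\m{A}_j&j<i,\\ \m{H}_i&j=i,\\
\m{0}&j>i,\end{cases}
\qquad \m{P}=\m{MH}^{-1}\m{M}\tr .
\]
States are measured in the norm
\[
\nG{\m{w}}^2=\delta\|\m{x}\|^2+\frac{\rho}{\alpha}\|\m{y}\|_{\m{P}}^2
+\frac{1}{\alpha\rho}\|\la\|^2 .
\]

An outer iteration is called a \emph{cycle}. It starts from a state $\m{w}_0$,
an integer $Q\ge1$, and an error allowance $\beta>0$. It consists of $K=Q^2$
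accepted sweeps, grouped into $Q$ \emph{rounds}. The cycle returns the state
$\m{w}_q$ and an accumulated residual $R_q\ge0$ at the end of each round $q$,
along with averages $(\bar{\m{z}},\bar{\bmu})$ of its primal and dual iterates.
These quantities are defined in Section~\ref{sec-sliding}.

One more state is used to bring the two primal vectors together. For
$\m{w}_0=(\m{x},\m{y},\la)$, put
\begin{equation}\label{reflect}
\m{n}=\Big(\frac{\m{x}-\m{y}}{\delta},\;
-\frac{\alpha}{\rho}\m{P}^{-1}(\m{x}-\m{y}),\;\m{0}\Big),\qquad
\m{w}_{Q+1}=\m{w}_0-\frac{2\|\m{x}-\m{y}\|^2}{\nG{\m{n}}^2}\,\m{n},\qquad
R_{Q+1}=0,
\end{equation}
with $\m{w}_{Q+1}=\m{w}_0$ if $\m{x}=\m{y}$. This costs one forward and one
back substitution. In the $\m{G}$ inner product, $\m{w}_{Q+1}$ is the
reflection of $\m{w}_0$ across the hyperplane
$\{(\m{x}',\m{y}',\la'):\ip{\m{x}-\m{y}}{\m{x}'-\m{y}'}=0\}$. The hyperplane
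contains $[\C{W}^*]$, and $\nG{\m{n}}\le C\|\m{x}-\m{y}\|$. Hence
\begin{equation}\label{reflect2}
\nG{\m{w}_{Q+1}-\m{w}^*}=\nG{\m{w}_0-\m{w}^*}\ \mbox{ for }
\m{w}^*\in[\C{W}^*],\qquad
\|\m{x}-\m{y}\|\le C\nG{\m{w}_{Q+1}-\m{w}_0}.
\end{equation}

\begin{algorithm}[Outer iteration]\label{outer}\leavevmode
\par\smallskip\hrule\smallskip
\noindent\textbf{Parameters:} $\rho,\delta,\eta_0>0$, $\alpha\in(0,1)$, and
$\m{H}$.\\
\textbf{Initialize:} any state $\m{w}^1$, and $p=1$, $j=0$, $Q=1$.
\begin{description}
\item[Step 1.] Set $K_p=Q^2$ and $\beta_p=\eta_jK_p$. Run
Algorithm~\ref{inner} with $\m{w}_0=\m{w}^p$ and $\beta=\beta_p$. Denote its
averages by $(\bar{\m{z}}^p,\bar{\bmu}^p)$.
\item[Step 2.] Form (\ref{reflect}) and set
$e_p=\max_{1\le q\le Q+1}\big(\nG{\m{w}_q-\m{w}_0}^2+2R_q\big)^{1/2}$.
For a maximizing index $q$, set $\m{w}^{p+1}=(\m{w}_0+\m{w}_q)/2$.
\item[Step 3.] If $e_p>12\beta_p$, set $Q:=2Q$. Otherwise, output
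$(\hat{\m{x}}^j,\hat{\la}^j)=(\bar{\m{z}}^p,\bar{\bmu}^p)$ and set
$\eta_{j+1}=\eta_j/2$, $j:=j+1$, $Q:=1$.
In both cases, set $p:=p+1$ and go to Step~1.
\end{description}
\hrule
\end{algorithm}

The cycles that use the tolerance $\eta_j$ form \emph{level} $j$. The
allowances $\beta_p$ are not prescribed in advance, and they grow within a
level. Their square summability will be a consequence of the test in Step~3.

\section{Sliding BOSVS}\label{sec-sliding}

We describe a cycle on a time axis $(0,K]$. Sweep $k$ occupies $(k-1,k]$.
Round $q$ occupies $((q-1)^2,q^2]$, so it contains $2q-1$ sweeps. Block $i$
divides round $q$ into $l_i$ \emph{steps} with endpoints $(q-1+r/l_i)^2$,
$0\le r\le l_i$. A step $(t,t^+]$ therefore has length
\begin{equation}\label{tau}
\tau=t^+-t\le 2\sqrt{t^+}/l_i\le 2Q/l_i .
\end{equation}
A sweep may contain many steps of one block and a fraction of a step of
another.

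During sweep $k$, block $i$ is coupled to the others through the quadratic
\[
\Psi_i^k(\m{u})=\frac{\rho}{2}\|\m{A}_i\m{u}-\m{b}_i^k+\la^k/\rho\|^2
+\frac{\rho}{2}(\m{u}-\m{y}_i^k)\tr(\m{H}_i-\m{A}_i\tr\m{A}_i)(\m{u}-\m{y}_i^k),
\]
where $\m{b}_i^k=\m{b}-\sum_{j<i}\m{A}_j\m{z}_j^k-\sum_{j>i}\m{A}_j\m{y}_j^k$.
The block stores a proximal center $\m{x}_i$ and an average $\m{a}_i$. A step
$(t,t^+]$ replaces them by $\m{x}_i^+$ and $\m{a}_i^+$, where
\begin{align}
&\bar{\m{a}}_i=(t\m{a}_i+\tau\m{x}_i)/t^+,\qquad
\m{g}_i\in\partial f_i(\bar{\m{a}}_i),\label{open}\\
&\m{u}_i(s)=\argmin_{\m{u}}\Big\{\ip{\m{g}_i}{\m{u}}
+\frac{\delta}{2\tau}\|\m{u}-\m{x}_i\|^2+h_i(\m{u})
+\Psi_i^{\lceil s\rceil}(\m{u})\Big\},\quad s\in(t,t^+],\label{sub}\\
&\m{x}_i^+=\frac1\tau\int_t^{t^+}\m{u}_i(s)\,ds,\qquad
\m{a}_i^+=(t\m{a}_i+\tau\m{x}_i^+)/t^+ .\label{close}
\end{align}
The function $\m{u}_i$ is constant on the intersection of a step with a sweep.
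Each such intersection costs one subproblem, and all integrals are finite sums.
With each step we associate
\[
\Delta=t^+\big[f_i(\m{a}_i^+)-f_i(\bar{\m{a}}_i)
-\ip{\m{g}_i}{\m{a}_i^+-\bar{\m{a}}_i}\big],\qquad
\omega=\frac1\tau\int_t^{t^+}\|\m{u}_i(s)-\m{x}_i\|^2ds .
\]
By Jensen's inequality, $\omega\ge\|\m{x}_i^+-\m{x}_i\|^2$. The line search
test for the step is
\begin{equation}\label{test}
\Delta\le\frac{\delta}{4}\|\m{x}_i^+-\m{x}_i\|^2+\frac{\beta^2}{2mQl_i}.
\end{equation}
A step and its test use two calls, regardless of how many sweeps the step
meets.

\begin{algorithm}[One cycle]\label{inner}\leavevmode
\par\smallskip\hrule\smallskip
\noindent\textbf{Initialize:} $(\m{x},\m{y}^1,\la^1)=\m{w}_0$, $\m{a}=\m{x}$,
and $l_i=1$ for all $i$.\\
\textbf{For} $q=1,\dots,Q$:
\begin{description}
\item[1a.] For $k=(q-1)^2+1,\dots,q^2$, perform the following sweep.
For $i=1,\dots,m$ in turn, advance block $i$ from time $k-1$ to time $k$ by
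(\ref{open})--(\ref{close}), and set $\m{z}_i^k=\int_{k-1}^k\m{u}_i(s)\,ds$.
A step that is unfinished at time $k$ is continued in the next sweep. Then set
\[
\m{y}^{k+1}=\m{y}^k+\alpha\m{M}^{-\sf T}\m{H}(\m{z}^k-\m{y}^k),\qquad
\la^{k+1}=\la^k+\alpha\rho(\m{Az}^k-\m{b}).
\]
\item[1b.] If a step of this round violates (\ref{test}), reject the round:
double $l_i$ for each block with a violation, restore all other variables to
their values at time $(q-1)^2$, and return to 1a. Otherwise, accept the round
and set $\m{w}_q=(\m{x},\m{y}^{q^2+1},\la^{q^2+1})$.
\end{description}
\hrule
\end{algorithm}

Using only the accepted sweeps and steps, define
$\bmu^k=\la^k+\rho(\m{Ay}^k-\m{b})$ and
\begin{gather*}
(\bar{\m{z}}_q,\bar{\bmu}_q)=\frac1{q^2}\sum_{k=1}^{q^2}(\m{z}^k,\bmu^k),\\
R_q=(1-\alpha)\rho\sum_{k=1}^{q^2}
\big(\|\m{z}^k-\m{y}^k\|_{\m{H}}^2+\|\m{Az}^k-\m{b}\|^2\big)
+\frac{\delta}{2}\sum\omega ,
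\end{gather*}
where the last sum runs over the steps of all blocks in $(0,q^2]$. The cycle
returns $(\bar{\m{z}},\bar{\bmu})=(\bar{\m{z}}_Q,\bar{\bmu}_Q)$. Sliding BOSVS
is Algorithm~\ref{outer} with this cycle. When $Q=1$, the formulas
(\ref{open})--(\ref{close}) are the accelerated inner iteration of
\cite{HZ16,HZ20} with parameters $\alpha^l=\tau/t^+$ and
$\delta^l=\delta/\tau$.

The analysis starts with one inequality for a step and one for a sweep.

\begin{lemma}\label{lem-step}
Consider any step of block $i$, and omit the subscript $i$. For all
$\m{v}\in\dom h$, with $\m{u}=\m{u}(s)$,
\begin{multline}\label{step}
t^+f(\m{a}^+)-tf(\m{a})-\tau f(\m{v})
+\int_t^{t^+}\big[h(\m{u})-h(\m{v})
+\ip{\nabla\Psi^{\lceil s\rceil}(\m{u})}{\m{u}-\m{v}}\big]ds\\
\le\frac{\delta}{2}\big(\|\m{x}-\m{v}\|^2-\|\m{x}^+-\m{v}\|^2\big)
+\Delta-\frac{\delta}{2}\omega .
\end{multline}
\end{lemma}

\begin{proof}
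The optimality condition for (\ref{sub}) is
\begin{equation}\label{opt}
\ip{\m{g}+(\delta/\tau)(\m{u}-\m{x})+\nabla\Psi^{\lceil s\rceil}(\m{u})}
{\m{u}-\m{v}}+h(\m{u})-h(\m{v})\le0 .
\end{equation}
Substitute
$2\ip{\m{u}-\m{x}}{\m{u}-\m{v}}
=\|\m{u}-\m{x}\|^2+\|\m{u}-\m{v}\|^2-\|\m{x}-\m{v}\|^2$,
integrate over the step, and apply Jensen's inequality to
$\|\m{u}-\m{v}\|^2$. It follows that $\tau\ip{\m{g}}{\m{x}^+-\m{v}}$ plus the
integral in (\ref{step}) is at most
$\frac\delta2(\|\m{x}-\m{v}\|^2-\|\m{x}^+-\m{v}\|^2-\omega)$.
The affine function
$\ell(\cdot)=f(\bar{\m{a}})+\ip{\m{g}}{\cdot-\bar{\m{a}}}$ lies below $f$, and
$t^+\ell(\m{a}^+)=t^+f(\m{a}^+)-\Delta$. By (\ref{close}),
\[
\tau\ip{\m{g}}{\m{x}^+-\m{v}}=t^+\ell(\m{a}^+)-t\ell(\m{a})-\tau\ell(\m{v})
\ge t^+f(\m{a}^+)-\Delta-tf(\m{a})-\tau f(\m{v}).\qedhere
\]
\end{proof}

The next lemma is the back substitution estimate of \cite{HTY,HZ16,HZ20},
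written for an arbitrary reference pair.

\begin{lemma}\label{lem-sweep}
For any $(\m{v},\la)$, let
$Y_k=\frac{\rho}{\alpha}\|\m{y}^k-\m{v}\|_{\m{P}}^2
+\frac{1}{\alpha\rho}\|\la^k-\la\|^2$. Then
\begin{multline}\label{sweep}
\sum_{i=1}^m\int_{k-1}^k\ip{\nabla\Psi_i^k(\m{u}_i)}{\m{u}_i-\m{v}_i}\,ds
\ge\ip{\la}{\m{Az}^k-\m{b}}-\ip{\bmu^k}{\m{Av}-\m{b}}\\
+\frac{Y_{k+1}-Y_k}{2}
+\frac{(1-\alpha)\rho}{2}
\big(\|\m{z}^k-\m{y}^k\|_{\m{H}}^2+\|\m{Az}^k-\m{b}\|^2\big).
\end{multline}
\end{lemma}

\begin{proof}
Each integrand is a convex quadratic in $\m{u}_i$, so replacing $\m{u}_i$ by
its mean $\m{z}_i^k$ does not increase the left side. Put
$\m{d}=\m{z}^k-\m{y}^k$ and $\m{r}=\m{Az}^k-\m{b}$. Then
\[
\nabla\Psi_i^k(\m{z}_i^k)=\m{A}_i\tr\bmu^k+\rho(\m{Md})_i
\quad\mbox{and}\quad \bmu^k=\la^k+\rho(\m{r}-\m{Ad}).
\]
Hence the left side of (\ref{sweep}) is at least
\[
\ip{\la}{\m{r}}-\ip{\bmu^k}{\m{Av}-\m{b}}
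+\big[\ip{\la^k-\la}{\m{r}}+\rho\ip{\m{Md}}{\m{y}^k-\m{v}}\big]
+\rho\big[\|\m{r}\|^2-\ip{\m{Ad}}{\m{r}}+\ip{\m{Md}}{\m{d}}\big].
\]
We have $\m{P}(\m{y}^{k+1}-\m{y}^k)=\alpha\m{Md}$ and
$\|\m{y}^{k+1}-\m{y}^k\|_{\m{P}}=\alpha\|\m{d}\|_{\m{H}}$. The first bracket
therefore equals
$\frac12(Y_{k+1}-Y_k)-\frac{\alpha\rho}{2}(\|\m{d}\|_{\m{H}}^2+\|\m{r}\|^2)$.
Since $\m{M}+\m{M}\tr\succeq\m{A}\tr\m{A}+\m{H}$, the second bracket is at
least $\frac12(\|\m{r}\|^2+\|\m{r}-\m{Ad}\|^2+\|\m{d}\|_{\m{H}}^2)$.
\end{proof}

We record the form these relations take at a saddle point $(\m{x}^*,\la^*)$.
Since $f_i$ is finite, there is $\m{g}_i^*\in\partial f_i(\m{x}_i^*)$ with
$-\m{g}_i^*-\m{A}_i\tr\la^*\in\partial h_i(\m{x}_i^*)$. Define
\begin{align*}
\phi_i(\m{u})&=f_i(\m{u})-f_i(\m{x}_i^*)-\ip{\m{g}_i^*}{\m{u}-\m{x}_i^*}\ge0,\\
I_i(s)&=h_i(\m{u}_i)-h_i(\m{x}_i^*)
+\ip{\m{g}_i^*+\nabla\Psi_i^{\lceil s\rceil}(\m{u}_i)}{\m{u}_i-\m{x}_i^*}.
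\end{align*}
At an endpoint $t$ of a step, let
$S_i(t)=t\phi_i(\m{a}_i)+\frac\delta2\|\m{x}_i-\m{x}_i^*\|^2$. Then
(\ref{step}), (\ref{opt}), and the subgradient inequality for $h_i$ give,
respectively,
\begin{gather}
S_i(t^+)-S_i(t)+\int_t^{t^+}I_i(s)\,ds\le\Delta-\frac\delta2\omega,\label{S1}\\
I_i(s)+\ip{\m{g}_i-\m{g}_i^*+(\delta/\tau)(\m{u}_i-\m{x}_i)}
{\m{u}_i-\m{x}_i^*}\le0,\label{S2}\\
I_i(s)\ge\ip{\nabla\Psi_i^{\lceil s\rceil}(\m{u}_i)-\m{A}_i\tr\la^*}
{\m{u}_i-\m{x}_i^*}.\label{S3}
\end{gather}

A change of $l_i$ in one block changes the trial points of all the blocks, and
the $f_i$ may grow arbitrarily fast. Termination of the line search therefore
needs proof.

\begin{lemma}\label{lem-finite}
Each round is accepted after finitely many rejections.
\end{lemma}

\begin{proof}
Fix a round and its starting data. Up to a constant,
$\Psi_i^k(\m{u})=\frac\rho2\|\m{u}\|_{\m{H}_i}^2+\ip{\m{c}_i^k}{\m{u}}$, and
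block $i$ depends on the other blocks only through the vectors $\m{c}_i^k$.
We first treat these vectors as arbitrary inputs.

\emph{Claim.} For each $B$ there are $B'$ and $l'$ such that, if
$\|\m{c}_i^k\|\le B$ throughout the round, then $\|\m{u}_i(s)\|\le B'$
throughout the round for every $l_i$, and block $i$ passes all its tests when
$l_i\ge l'$.

Omit the subscript $i$. By (\ref{S3}) and the monotonicity of $\nabla\Psi^k$,
there is $B_1$, determined by $B$, with $I(s)\ge-B_1\|\m{u}-\m{x}^*\|$.
Then (\ref{S2}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{growth}
\|\m{u}-\m{x}^*\|\le\|\m{x}-\m{x}^*\|
+\frac{\tau}{\delta}\big(\|\m{g}-\m{g}^*\|+B_1\big).
\end{equation}
Let $S^0$ be the value of $S$ at the start of the round. Choose $\varrho>0$ so
large that the starting $\m{x}$ and $\m{a}$ are within $\varrho$ of $\m{x}^*$
and
\[
S^0+2B_1K\varrho+\beta^2\le\delta\varrho^2/2 .
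\]
Let $\Lambda$ bound the subgradients of $f$ on the closed ball $\C{B}$ with
center $\m{x}^*$ and radius $2\varrho$. Choose $l'$ so that for $l\ge l'$,
\[
\frac{2Q(2\Lambda+B_1)}{\delta l}\le\varrho\qquad\mbox{and}\qquad
\frac{16\Lambda^2Q^2}{\delta l^2}\le\frac{\beta^2}{2mQl}.
\]
For $l\ge l'$, we show by induction that each step starts with
$\|\m{x}-\m{x}^*\|\le\varrho$ and $\m{a}\in\C{B}$. If a step starts in this
way, then $\bar{\m{a}}\in\C{B}$. By (\ref{tau}) and (\ref{growth}), the points
$\m{u}(s)$, $\m{x}^+$, and $\m{a}^+$ also lie in $\C{B}$. Since
$t^+(\m{a}^+-\bar{\m{a}})=\tau(\m{x}^+-\m{x})$, we get
\[
\Delta\le2\Lambda\tau\|\m{x}^+-\m{x}\|
\le\frac\delta4\|\m{x}^+-\m{x}\|^2+\frac{4\Lambda^2\tau^2}{\delta},
\]
so the test is passed. Summing (\ref{S1}) over this step and the earlier steps
of the round gives $S(t^+)\le S^0+2B_1K\varrho+\beta^2$. Thus
$\|\m{x}^+-\m{x}^*\|\le\varrho$, which completes the induction. For $l<l'$, a
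bound on $\m{u}(s)$ follows from at most $l'$ applications of (\ref{growth}),
because $\partial f$ is bounded on bounded sets. This proves the claim.

Now list the finitely many pairs $(k,i)$ of the round in the order of
computation. We show along this list that $\m{c}_i^k$ and $\m{z}_i^k$ have
bounds independent of $(l_1,\dots,l_m)$. The vector $\m{c}_i^k$ is a fixed
affine function of the $\m{z}$ blocks earlier in the list, so it is bounded.
The vector $\m{z}_i^k$ does not depend on $\m{c}_i^{k'}$ for $k'>k$. The claim,
applied with those later inputs set to zero, therefore bounds $\m{z}_i^k$.
Consequently one $B$ serves for all trials, and no $l_i$ is doubled after it
reaches the corresponding $l'$. Each rejection doubles some $l_i$, so there are
finitely many rejections.
\end{proof}

At the end of a round, every block has just completed a step. Hence the step
and sweep inequalities can be added there.

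\begin{lemma}\label{lem-cycle}
For $1\le q\le Q$, $\m{v}\in\dom\Phi$, and $\la\in\R^N$,
\begin{equation}\label{cycle}
2q^2\big[\C{L}(\bar{\m{z}}_q,\la)-\C{L}(\m{v},\bar{\bmu}_q)\big]
\le\nG{\m{w}_0-[\m{v},\la]}^2-\nG{\m{w}_q-[\m{v},\la]}^2-R_q+\beta^2 .
\end{equation}
In particular, for each cycle $p$,
\begin{equation}\label{cert}
2K_p\big[\C{L}(\bar{\m{z}}^p,\la)-\C{L}(\m{v},\bar{\bmu}^p)\big]
\le2e_p\nG{\m{w}^p-[\m{v},\la]}+\beta_p^2 .
\end{equation}
\end{lemma}

\begin{proof}
Sum (\ref{step}) over the accepted steps of all blocks in $(0,q^2]$. By
(\ref{test}), each step has
$\Delta-\frac\delta2\omega\le-\frac\delta4\omega+\beta^2/(2mQl_i)$. Each block
contributes a slack of $\beta^2/(2mQ)$ per round, so the total slack is at most
$\beta^2/2$. By (\ref{close}), at time $q^2$ we have
$\m{a}=q^{-2}\int_0^{q^2}\m{u}(s)\,ds=\bar{\m{z}}_q$. The $f_i$ terms
telescope, and Jensen's inequality applies to the $h_i$ terms. Together these
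terms are at least $q^2[\Phi(\bar{\m{z}}_q)-\Phi(\m{v})]$. Bound the
$\nabla\Psi$ terms from below by (\ref{sweep}) for $1\le k\le q^2$, and
multiply by 2 to obtain (\ref{cycle}). For (\ref{cert}), take $q=Q$ and use
\[
\nG{\m{w}_0-\m{w}}^2-\nG{\m{w}_Q-\m{w}}^2
\le2\nG{\m{w}_Q-\m{w}_0}\nG{\m{w}_0-\m{w}}
\le 2e_p\nG{\m{w}_0-\m{w}}.\qedhere
\]
\end{proof}

The decay property of the outer iteration involves the quantities
\[
E_p(\m{w}^*)=\nG{\m{w}^p-\m{w}^*}^2+\beta_p^2,\qquad
\sigma_p=(e_p^2+\beta_p^2)^{1/2}.
\]
Let $\m{w}^\circ=[\m{x}^\circ,\la^\circ]$ be the point of $[\C{W}^*]$ nearest
to $\m{w}^1$ in the $\m{G}$ norm, and put
\[
D=E_1(\m{w}^\circ)^{1/2}=\big(\nG{\m{w}^1-\m{w}^\circ}^2+\eta_0^2\big)^{1/2}.
\]

\begin{lemma}\label{lem-decay}
For every $\m{w}^*\in[\C{W}^*]$ and every $p$,
\begin{equation}\label{decay}
E_{p+1}(\m{w}^*)\le E_p(\m{w}^*)-\sigma_p^2/8 .
\end{equation}
Consequently, $\beta_p\le D$, $\sum_p\sigma_p^2\le8D^2$, and each level has
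finitely many cycles.
\end{lemma}

\begin{proof}
At a saddle point, the left side of (\ref{cycle}) is nonnegative. Together with
(\ref{reflect2}), this gives
\[
\nG{\m{w}_q-\m{w}^*}^2\le\nG{\m{w}_0-\m{w}^*}^2-R_q+\beta_p^2,
\qquad 1\le q\le Q+1 .
\]
For the index chosen in Step~2, the parallelogram law yields
\begin{align*}
\nG{\m{w}^{p+1}-\m{w}^*}^2
&=\tfrac12\nG{\m{w}_0-\m{w}^*}^2+\tfrac12\nG{\m{w}_q-\m{w}^*}^2
-\tfrac14\nG{\m{w}_q-\m{w}_0}^2\\
&\le\nG{\m{w}^p-\m{w}^*}^2+\tfrac12\beta_p^2-\tfrac14e_p^2 .
\end{align*}
If $e_p>12\beta_p$, then $\beta_{p+1}=4\beta_p$ and
$E_{p+1}-E_p\le\frac{31}{2}\beta_p^2-\frac14e_p^2$. This is at most
$-\sigma_p^2/8$ because $e_p^2\ge125\beta_p^2$. If $e_p\le12\beta_p$, then
$\beta_{p+1}\le\beta_p/2$ and $E_{p+1}-E_p\le-\sigma_p^2/4$. This proves
(\ref{decay}), and the two bounds follow with $\m{w}^*=\m{w}^\circ$. Since
$\beta_p$ is bounded and quadruples within a level, each level ends.
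\end{proof}

It remains to connect the states $\m{w}^p$ with the optimality conditions.
The length of the rounds is essential here.

\begin{lemma}\label{lem-res}
For each cycle $p$ there is a pair $(\tilde{\m{v}}^p,\tilde{\la}^p)$ such that
\[
\nG{\m{w}^p-[\bar{\m{z}}^p,\bar{\bmu}^p]}
+\nG{\m{w}^p-[\tilde{\m{v}}^p,\tilde{\la}^p]}\le C\sigma_p,\qquad
\dist\big(\m{0},T(\tilde{\m{v}}^p,\tilde{\la}^p)\big)\le\frac{C\sigma_p}{K_p}.
\]
\end{lemma}

\begin{proof}
Omit the index $p$, and let $\xi_k=\|\m{z}^k-\m{y}^k\|+\|\m{Az}^k-\m{b}\|$.
Since $2R_Q\le e^2$, we have $\sum_{k=1}^K\xi_k^2\le Ce^2$. The update
formulas give
\[
\|(\m{y}^{k+1},\la^{k+1})-(\m{y}^k,\la^k)\|
+\|(\m{z}^k,\bmu^k)-(\m{y}^k,\la^k)\|\le C\xi_k .
\]
Round $q$ starts from $\m{w}_{q-1}$, and $\nG{\m{w}_{q-1}-\m{w}_0}\le e$.
Thus, for each sweep $k$ in round $q$,
\[
\|(\m{z}^k,\bmu^k)-(\m{y}^1,\la^1)\|\le Ce+C\sum_{(q-1)^2<k'\le q^2}\xi_{k'} .
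\]
Average over $k$. A round has fewer than $2Q$ sweeps and $K=Q^2$, so
\[
\|(\bar{\m{z}},\bar{\bmu})-(\m{y}^1,\la^1)\|
\le Ce+\frac{2C}{Q}\sum_{k=1}^K\xi_k
\le Ce+2C\Big(\sum_{k=1}^K\xi_k^2\Big)^{1/2}.
\]
By (\ref{reflect2}), the two primal vectors of $\m{w}_0$ differ by at most
$Ce$. Hence
\begin{equation}\label{near}
\nG{\m{w}_0-[\bar{\m{z}},\bar{\bmu}]}\le Ce .
\end{equation}

For the analysis only, take one step of the proximal method of multipliers
\cite{Roc} from $(\bar{\m{z}},\bar{\bmu})$:
\[
\tilde{\m{v}}=\argmin_{\m{v}}\Big\{\C{L}(\m{v},\bar{\bmu})
+\frac K2\|\m{Av}-\m{b}\|^2+\frac{1}{2K}\|\m{v}-\bar{\m{z}}\|^2\Big\},\qquad
\tilde{\la}=\bar{\bmu}+K(\m{A}\tilde{\m{v}}-\m{b}).
\]
The optimality condition is
$(\bar{\m{z}}-\tilde{\m{v}},\bar{\bmu}-\tilde{\la})/K
\in T(\tilde{\m{v}},\tilde{\la})$. It implies
\[
\C{L}(\bar{\m{z}},\tilde{\la})-\C{L}(\tilde{\m{v}},\tilde{\la})
\ge\|\bar{\m{z}}-\tilde{\m{v}}\|^2/K,\qquad
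\C{L}(\tilde{\m{v}},\tilde{\la})-\C{L}(\tilde{\m{v}},\bar{\bmu})
=\|\bar{\bmu}-\tilde{\la}\|^2/K .
\]
Let $d=\|(\bar{\m{z}},\bar{\bmu})-(\tilde{\m{v}},\tilde{\la})\|$. Add these two
relations, and use (\ref{cert}) and (\ref{near}) to obtain
$2d^2\le Ce(e+d)+\beta^2$. Hence $d\le C\sigma$, and both assertions follow.
\end{proof}

We can now prove global convergence.

\begin{theorem}\label{thm-global}
Let the $f_i$ be finite convex functions, let the $h_i$ be closed, proper, and
convex, and suppose $\C{W}^*\ne\emptyset$. Then sliding BOSVS has the following
properties.
\begin{enumerate}
\item[\rm(i)] There is $(\m{x}^*,\la^*)\in\C{W}^*$ such that
$\m{w}^p\to[\m{x}^*,\la^*]$ and
$(\bar{\m{z}}^p,\bar{\bmu}^p)\to(\m{x}^*,\la^*)$. In particular, the outputs
$(\hat{\m{x}}^j,\hat{\la}^j)$ converge to $(\m{x}^*,\la^*)$.
\item[\rm(ii)] For every $j$,
\begin{equation}\label{accuracy}
\|\m{A}\hat{\m{x}}^j-\m{b}\|\le\frac{12\eta_j}{\sqrt{\alpha\rho}},\qquad
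|\Phi(\hat{\m{x}}^j)-\Phi^*|
\le\Big(13D+\frac{12\|\la^\circ\|}{\sqrt{\alpha\rho}}\Big)\eta_j .
\end{equation}
Levels $0,\dots,j$ contain at most $8D/(3\eta_j)$ accepted sweeps.
\item[\rm(iii)] If every $f_i$ has a Lipschitz continuous gradient, then the
iterates $(\m{y}^k,\m{z}^k,\la^k)$ of all accepted sweeps, listed cycle after
cycle, converge to $(\m{x}^*,\m{x}^*,\la^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem-decay}, the sequence $\m{w}^p$ is bounded and
$\sigma_p\to0$. Take a convergent subsequence. By Lemma~\ref{lem-res}, its
limit has the form $\m{w}^*=[\m{x}^*,\la^*]$, and along the subsequence
$(\tilde{\m{v}}^p,\tilde{\la}^p)\to(\m{x}^*,\la^*)$ and
$\dist(\m{0},T(\tilde{\m{v}}^p,\tilde{\la}^p))\to0$. The graph of
$\partial\Phi$ is closed, so $(\m{x}^*,\la^*)\in\C{W}^*$. The nonincreasing
sequence $E_p(\m{w}^*)$ tends to zero along the subsequence, hence it tends to
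zero. Lemma~\ref{lem-res} then gives the convergence of the averages.

(ii) Let $p$ be the last cycle of level $j$, so that
$e_p\le12\beta_p=12\eta_jK_p$. Summing the multiplier updates of this cycle
gives
\[
\|\m{A}\hat{\m{x}}^j-\m{b}\|=\frac{\|\la^{K_p+1}-\la^1\|}{\alpha\rho K_p}
\le\frac{e_p}{\sqrt{\alpha\rho}\,K_p}\le\frac{12\eta_j}{\sqrt{\alpha\rho}} .
\]
For any $(\m{x}',\la')\in\C{W}^*$, inequality (\ref{cert}) gives
\begin{equation}\label{gap}
0\le\C{L}(\hat{\m{x}}^j,\la')-\Phi^*\le13\eta_jE_p([\m{x}',\la'])^{1/2}.
\end{equation}
The choice $(\m{x}',\la')=(\m{x}^\circ,\la^\circ)$ yields (\ref{accuracy}).
Level $j$ has at most $\frac43K_p\le\frac43D/\eta_j$ accepted sweeps, and the
sum over the levels is geometric.

(iii) Let $\zeta>0$ be a common Lipschitz constant, and use
(\ref{S1})--(\ref{S3}) at the limit $(\m{x}^*,\la^*)$. Fix an accepted sweep
$k$ of cycle $p$, and let $(t,t^+]$ be the step of block $i$ with
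$t<k\le t^+$. Summing (\ref{S1}) over the earlier steps gives
\begin{equation}\label{before}
S_i(t)+\int_0^tI_i(s)\,ds\le S_i(0)+\frac{\beta_p^2}{2m}.
\end{equation}
We next bound $I_i$ on $(t,k]$, omitting the subscript $i$. We have
$\m{g}-\m{g}^*=\nabla\phi(\bar{\m{a}})$ and
$\tau(\m{x}-\m{x}^*)=t(\bar{\m{a}}-\m{a})+\tau(\bar{\m{a}}-\m{x}^*)$.
By the convexity of $\phi$,
\[
\tau\ip{\nabla\phi(\bar{\m{a}})}{\m{x}-\m{x}^*}
\ge t^+\phi(\bar{\m{a}})-t\phi(\m{a}).
\]
Since $\phi\ge0$ has a $\zeta$-Lipschitz gradient,
$\|\nabla\phi\|^2\le2\zeta\phi$. Therefore
\[
|\ip{\nabla\phi(\bar{\m{a}})}{\m{u}-\m{x}}|
\le\frac{t^+}{\tau}\phi(\bar{\m{a}})+\frac{\zeta\tau}{2t^+}\|\m{u}-\m{x}\|^2 .
\]
Insert these two bounds and
$2\ip{\m{u}-\m{x}}{\m{u}-\m{x}^*}\ge-\|\m{x}-\m{x}^*\|^2$ in (\ref{S2}):
\[
I(s)\le\frac{S(t)}{\tau}+\frac{\zeta\tau}{2t^+}\|\m{u}(s)-\m{x}\|^2 .
\]
By (\ref{tau}), $\tau^2\le4t^+$. Hence
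$\int_t^kI_i(s)\,ds\le S_i(t)+2\zeta\omega_i$, where $\omega_i$ is the value of
$\omega$ for this step. Add (\ref{before}), sum over $i$, and use
$\sum_i\omega_i\le2R_Q/\delta\le e_p^2/\delta$:
\[
\sum_{i=1}^m\int_0^kI_i(s)\,ds
\le\sum_{i=1}^mS_i(0)+\frac{\beta_p^2}{2}+\frac{2\zeta e_p^2}{\delta}.
\]
By (\ref{S3}) and Lemma~\ref{lem-sweep} with $(\m{v},\la)=(\m{x}^*,\la^*)$,
the left side is at least $(Y_{k+1}-Y_1)/2$. Since
$Y_1+2\sum_iS_i(0)+\beta_p^2=E_p(\m{w}^*)$, we conclude that
\[
\max_{1\le k\le K_p+1}Y_k\le E_p(\m{w}^*)+4\zeta e_p^2/\delta .
\]
The right side tends to zero with $p$. Finally,
$\|\m{z}^k-\m{y}^k\|\le Ce_p$ for every accepted sweep of cycle $p$.
\end{proof}

\section{Complexity}\label{sec-work}

We now count all the work, including rejected rounds. Assume that for each $i$
there are $\nu_i\in[0,1]$ and $\zeta_i\ge0$ such that
\begin{equation}\label{holder}
f_i(\m{u})-f_i(\m{v})-\ip{\m{g}}{\m{u}-\m{v}}
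\le\frac{\zeta_i}{1+\nu_i}\|\m{u}-\m{v}\|^{1+\nu_i}
\quad\mbox{for all }\m{u},\m{v}\mbox{ and }\m{g}\in\partial f_i(\m{v}).
\end{equation}
This holds when $\nabla f_i$ is H\"older continuous with exponent $\nu_i$ and
constant $\zeta_i$. It holds with $\nu_i=0$ when $f_i$ is Lipschitz continuous.
The algorithm uses neither $\nu_i$ nor $\zeta_i$. Define
\begin{gather*}
\theta_i=\frac{2}{1+3\nu_i},\qquad
\kappa_i=\Big[\zeta_i(16/\delta)^{(1+\nu_i)/2}(2m)^{(1-\nu_i)/2}\Big]^{\theta_i},\\
F(\eta)=\sum_{i=1}^m\log_2\big(1+2\kappa_i\eta^{-(1-\nu_i)\theta_i}\big).
\end{gather*}
The function $F$ is nonincreasing and is $O(\log(1/\eta))$ as $\eta\to0$. It is
constant if every $\nu_i=1$.

\begin{lemma}\label{lem-work}
Assume $(\ref{holder})$. Consider a cycle with $\beta=\eta Q^2$, and put
$\bar l_i=\kappa_i(\eta\sqrt Q)^{-(1-\nu_i)\theta_i}$. The cycle performs at
most $Q^2+2QF(\eta)$ sweeps, and the number of calls for $f_i$ is at most
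\begin{equation}\label{calls}
2Q+4\kappa_i(\beta^{\nu_i}/\eta)^{\theta_i}+2F(\eta)(1+2\bar l_i).
\end{equation}
\end{lemma}

\begin{proof}
Consider a step of block $i$, omit the subscript, and let
$d=\|\m{x}^+-\m{x}\|$. By (\ref{holder}) and (\ref{tau}),
\[
\Delta\le\zeta t^+(\tau d/t^+)^{1+\nu}
\le\zeta(2/l)^{1+\nu}Q^{1-\nu}d^{1+\nu}.
\]
A sum of two nonnegative numbers is at least any weighted geometric mean of
them. The right side of (\ref{test}) is therefore at least
\[
\Big(\frac{\delta d^2}{4}\Big)^{(1+\nu)/2}
\Big(\frac{\eta^2Q^3}{2ml}\Big)^{(1-\nu)/2}.
\]
Thus the test is passed whenever
\[
l^{(1+3\nu)/2}\ge\zeta\Big(\frac{16}{\delta}\Big)^{(1+\nu)/2}
\Big(\frac{2m}{\eta^2Q}\Big)^{(1-\nu)/2},
\]
that is, whenever $l\ge\bar l$. It follows that $l_i\le1+2\bar l_i$ throughout
the cycle, and there are at most $\sum_i\log_2(1+2\bar l_i)\le F(\eta)$
rejections. A rejected round has fewer than $2Q$ sweeps. Each of the at most
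$Q+F(\eta)$ attempted rounds makes at most $2(1+2\bar l_i)$ calls for $f_i$.
Finally, $1-(1-\nu_i)\theta_i/2=2\nu_i\theta_i$ and $Q^2=\beta/\eta$, so
$Q\bar l_i=\kappa_i(\beta^{\nu_i}/\eta)^{\theta_i}$.
\end{proof}

Let $N_0(j)$ be the total number of sweeps in levels $0,\dots,j$, and let
$N_i(j)$ be the total number of calls for $f_i$. Block $i$ solves at most
$N_0(j)+N_i(j)$ subproblems (\ref{sub}).

\begin{theorem}\label{thm-work}
Assume $(\ref{holder})$. With $\eta=\eta_j$ and
$\chi_i=\min\{2/\nu_i,\;1+\log_4(D/\eta)\}$, we have
\begin{align}
N_0(j)&\le 3D/\eta+14F(\eta)\sqrt{D/\eta},\label{N0}\\
N_i(j)&\le14\sqrt{D/\eta}+14\chi_i\kappa_i(D^{\nu_i}/\eta)^{\theta_i}+X_i(j).
\label{Ni}
\end{align}
Here $X_i(j)=O(\eta^{-(1-\nu_i)\theta_i}\log^3(1/\eta))$ if $\nu_i>0$, and
$X_i(j)=O(\eta^{-2}\log(1/\eta))$ if $\nu_i=0$. Moreover, for each fixed problem
and starting state, as $\epsilon\to0$, an output with
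\[
|\Phi(\hat{\m{x}}^j)-\Phi^*|\le\epsilon\quad\mbox{and}\quad
\|\m{A}\hat{\m{x}}^j-\m{b}\|\le\epsilon
\]
is produced after $o(1/\epsilon)$ sweeps. The number of calls for $f_i$ is
$o(\epsilon^{-2/(1+3\nu_i)})$ if $\nu_i>0$, and
$O(\epsilon^{-2}\log(1/\epsilon))$ if $\nu_i=0$.
\end{theorem}

\begin{proof}
Let $B_r\le D$ be the last allowance in level $r$. In reverse order, the
allowances of that level are $B_r,B_r/4,\dots,\eta_r$. Their number is at most
$1+\log_4(D/\eta)$ for $r\le j$. Since $\theta_i\ge1/2$, we have
$4^{-\nu_i\theta_i}\le2^{-\nu_i}\le1-\nu_i/2$. The sum of
$\beta^{\nu_i\theta_i}$ over level $r$ is therefore at most
$\chi_iB_r^{\nu_i\theta_i}$. Summing Lemma~\ref{lem-work} over the cycles gives
\begin{align}
N_0(j)&\le\sum_{r=0}^j\Big[\frac{4B_r}{3\eta_r}
+4F(\eta)\Big(\frac{B_r}{\eta_r}\Big)^{1/2}\Big],\label{sum0}\\
N_i(j)&\le\sum_{r=0}^j\Big[4\Big(\frac{B_r}{\eta_r}\Big)^{1/2}
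+4\chi_i\kappa_i\Big(\frac{B_r^{\nu_i}}{\eta_r}\Big)^{\theta_i}\Big]+X_i(j),
\label{sumi}
\end{align}
where $X_i(j)=2F(\eta)\sum(1+2\bar l_i)$, with the sum taken over the cycles of
levels $0,\dots,j$. Now use $B_r\le D$, $\eta_r=2^{j-r}\eta$, and
$4/(1-2^{-1/2})<14$ to obtain (\ref{N0}) and (\ref{Ni}).

There are $O(\log^2(1/\eta))$ cycles, and each has
$\bar l_i\le\kappa_i\eta^{-(1-\nu_i)\theta_i}$. This gives the bound on $X_i$
for $\nu_i>0$. If $\nu_i=0$, then $\bar l_i=\kappa_i/(\eta_r^2Q)$ in level $r$.
The sum of these values over the cycles is at most $\frac83\kappa_i\eta^{-2}$,
which gives the other bound on $X_i$.

By Lemma~\ref{lem-decay}, $B_r\to0$. Hence, for any $a,b>0$,
\[
\sum_{r=0}^jB_r^a\eta_r^{-b}=\eta_j^{-b}\sum_{r=0}^j2^{-b(j-r)}B_r^a
=o(\eta_j^{-b}).
\]
Applied to (\ref{sum0}) and (\ref{sumi}), this shows that $N_0(j)=o(1/\eta_j)$,
and that $N_i(j)=o(\eta_j^{-\theta_i})$ when $\nu_i>0$. For small $\epsilon$,
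the first $j$ for which both bounds in (\ref{accuracy}) are at most $\epsilon$
has $\eta_j$ at least a fixed multiple of $\epsilon$. The last assertions
follow.
\end{proof}

\begin{remark}
With $\epsilon=D\eta$, the middle term of (\ref{Ni}) is a multiple of
$(\zeta_i\varrho^{1+\nu_i}/\epsilon)^{2/(1+3\nu_i)}$, where
$\varrho=D/\sqrt\delta$. In sufficiently high dimension, any deterministic
first-order method needs this order of calls, in the worst case, to minimize a
function satisfying (\ref{holder}) to accuracy $\epsilon$ over a Euclidean ball
of radius $\varrho$ \cite{NY,GN}. That problem is the case of (\ref{Prob}) in
which $\m{A}=\m{0}$, $\m{b}=\m{0}$, and $h_i$ is the indicator of the ball.
Thus the exponent $\theta_i$ is optimal for every block. The little-$o$ bounds
concern a fixed problem and are not uniform over the class.
\end{remark}

\begin{remark}\label{rem-lower}
A chain construction of the kind used in \cite{OX} shows that the order of
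(\ref{N0}) is sharp and that the gain over \cite{HZ16,HZ20} is strict. For even
$n$, impose on $\m{x}\in\R^n$ the constraints
\[
x_1=n^{-1/2},\qquad x_r-x_{r-1}=0\quad(2\le r\le n).
\]
Let the odd and even coordinates form two blocks, with $h_i=0$ and
$f_i(\m{u})=\frac12\|\min(\m{u},\m{0})\|^2$. Then $\m{A}$ is invertible,
$\|\m{A}\|\le2$, $\|\m{x}^*\|=1$, $\la^*=\m{0}$, and each $\m{A}_i\tr\m{A}_i$
is diagonal. Start at zero and use diagonal $\m{H}_i$, such as
$\m{A}_i\tr\m{A}_i$ or $2\m{I}$. In the natural order of the coordinates,
$\m{A}$ and $\m{M}^{-1}$ are tridiagonal. The inner iterations involve only
diagonal matrices and coordinatewise maps that fix zero. Hence, for sliding
BOSVS and for the methods of \cite{HZ16,HZ20}, all iterates and averages after
$k$ sweeps are supported on the first $ck$ coordinates, where $c$ is an
absolute constant. While $x_n=0$, the entries of $\m{Ax}-\m{b}$ sum to
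$-n^{-1/2}$, so $\|\m{Ax}-\m{b}\|\ge1/n$. Accuracy $\epsilon=1/(2n)$ therefore
needs at least $1/(2c\epsilon)$ sweeps. The methods of \cite{HZ16,HZ20}
evaluate each gradient at least this many times. For the two choices of
$\m{H}_i$ above, $D$ is bounded independently of $n$, and sliding BOSVS makes
$O(1/\sqrt\epsilon)$ calls.
\end{remark}

\section{Convergence under an Error Bound}\label{sec-eb}

Let $(\m{x}^*,\la^*)$ be the limit in Theorem~\ref{thm-global}. In this
section we assume that there are $\gamma\in(0,1]$ and $c_T>0$ such that
\begin{equation}\label{EB}
\dist\big((\m{v},\la),\C{W}^*\big)\le c_T\dist\big(\m{0},T(\m{v},\la)\big)^\gamma
\quad\mbox{for all }(\m{v},\la)\mbox{ near }(\m{x}^*,\la^*).
\end{equation}
If the $f_i$ and $h_i$ are piecewise linear-quadratic, then the graph of $T$ is
a finite union of polyhedra, and (\ref{EB}) holds with $\gamma=1$ \cite{Rob}.
A Lipschitz error bound in terms of the proximal gradient residual, which is
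the residual used in \cite{HZ20}, also implies (\ref{EB}) with $\gamma=1$,
because the proximal map is nonexpansive.

Define $U_p=\min\{E_p(\m{w}')^{1/2}:\m{w}'\in[\C{W}^*]\}$. By (\ref{decay}),
\begin{equation}\label{Udecay}
U_{p+1}^2\le U_p^2-\sigma_p^2/8 .
\end{equation}
The next lemma shows that $U_p$ keeps pace with the tolerances, although these
are halved without regard to $\gamma$ or $c_T$.

\begin{lemma}\label{lem-eb}
Let $\bar U_j$ be the value of $U_p$ at the first cycle of level $j$. If
$(\ref{EB})$ holds, then $\bar U_j=O(\eta_j^\gamma)$.
\end{lemma}

\begin{proof}
The pairs $(\tilde{\m{v}}^p,\tilde{\la}^p)$ of Lemma~\ref{lem-res} converge to
$(\m{x}^*,\la^*)$, so (\ref{EB}) applies to them for large $p$. By that lemma
and the inequality $\beta_p\le\sigma_p$, there is $c\in(0,1]$ such that
\begin{equation}\label{EBp}
4cU_p\le\sigma_p+(\sigma_p/K_p)^\gamma\quad\mbox{for all large }p .
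\end{equation}
Choose an integer $J>8/c^2$ and put $\Lambda=39\cdot4^J/c^2$. Let $j$ be so
large that $\eta_j\le1$ and (\ref{EBp}) holds throughout level $j$. Write
$\eta=\eta_j$ and $U=\bar U_j>0$. We claim that
\begin{equation}\label{rec}
\bar U_{j+1}\le\max\{\Lambda\eta^\gamma,\;U/2\}.
\end{equation}

Suppose not. Since $U_p$ is nonincreasing, $U>\Lambda\eta^\gamma$ and
$U_p>U/2$ throughout the level. By (\ref{EBp}), every cycle of the level
satisfies
\begin{equation}\label{alt}
\sigma_p+(\sigma_p/K_p)^\gamma\ge2cU .
\end{equation}
Let $\bar K$ be the value of $K_p$ at the last cycle of the level. There
$\sigma_p\le13\eta\bar K$, so
$(\sigma_p/\bar K)^\gamma\le13\eta^\gamma\le13U/\Lambda\le cU$. Then
(\ref{alt}) gives $\sigma_p\ge cU$, and consequently
\[
\bar K\ge\frac{cU}{13\eta}\ge\frac{c\Lambda}{13}\ge4^J .
\]
The level therefore has more than $J$ cycles. Each of its last $J$ cycles has
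$K_p\ge4^{-J}\bar K$, and $\sigma_p\le3U$ by (\ref{Udecay}). For these cycles,
\[
\Big(\frac{\sigma_p}{K_p}\Big)^\gamma
\le\Big(\frac{39\cdot4^J\eta}{c}\Big)^\gamma\le c\Lambda\eta^\gamma\le cU ,
\]
so $\sigma_p\ge cU$ by (\ref{alt}). Summing (\ref{Udecay}) over these cycles
gives $Jc^2U^2/8\le U^2$, contrary to the choice of $J$. This proves
(\ref{rec}).

Dividing (\ref{rec}) by $\eta_{j+1}^\gamma\ge\eta_j^\gamma/2$ gives
$\bar U_{j+1}/\eta_{j+1}^\gamma\le\max\{2\Lambda,\bar U_j/\eta_j^\gamma\}$.
Hence these ratios are bounded.
\end{proof}

\begin{theorem}\label{thm-eb}
If $(\ref{EB})$ holds, then
\[
\|(\hat{\m{x}}^j,\hat{\la}^j)-(\m{x}^*,\la^*)\|=O(\eta_j^\gamma),\qquad
\C{L}(\hat{\m{x}}^j,\la^*)-\Phi^*=O(\eta_j^{1+\gamma}).
\]
If $(\ref{holder})$ also holds, then the work satisfies the following bounds.
\begin{enumerate}
\item[\rm(i)] If $\gamma<1$, then $N_0(j)=O(\eta_j^{-(1-\gamma)})$, and
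$N_i(j)=O\big(\eta_j^{-2(1-\gamma\nu_i)/(1+3\nu_i)}\big)$ for each block with
$\nu_i>0$.
\item[\rm(ii)] If $\gamma=1$ and every $\nu_i=1$, then $N_0(j)$ and all the
$N_i(j)$ are $O(j)$. Thus an output within distance $\epsilon$ of
$(\m{x}^*,\la^*)$ is produced with $O(\log(1/\epsilon))$ sweeps, calls, and
subproblems.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p$ be the last cycle of level $j$, let $\m{w}^*=[\m{x}^*,\la^*]$, and let
$\m{w}'$ attain the minimum that defines $U_p$. By (\ref{decay}), all states
from $\m{w}^p$ onward lie within $U_p$ of $\m{w}'$, and so does their limit
$\m{w}^*$. Hence $\nG{\m{w}^p-\m{w}^*}\le2U_p$ and $E_p(\m{w}^*)\le5U_p^2$.
Also $\sigma_p\le3U_p$, and $U_p=O(\eta_j^\gamma)$ by Lemma~\ref{lem-eb}. The
two error estimates now follow from Lemma~\ref{lem-res} and (\ref{gap}).

For the work, insert $B_r\le\bar U_r=O(\eta_r^\gamma)$ in (\ref{sum0}) and
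(\ref{sumi}). If $\gamma<1$ and $\nu_i>0$, the sums are geometric, and with
$\eta=\eta_j$,
\begin{align*}
N_0(j)&=O\big(\eta^{-(1-\gamma)}+F(\eta)\eta^{-(1-\gamma)/2}\big),\\
N_i(j)&=O\big(\eta^{-(1-\gamma)/2}+\eta^{-(1-\gamma\nu_i)\theta_i}\big)+X_i(j).
\end{align*}
The bound on $N_0$ does not use $\nu_i>0$. Since
$(1-\gamma)/2\le(1-\gamma\nu_i)\theta_i$ and $1-\nu_i<1-\gamma\nu_i$, part (i)
follows. In case (ii), the ratios $B_r/\eta_r$ are bounded, so $Q$ and the
number of cycles per level are bounded. Moreover, $F$ is constant and
$\bar l_i=\kappa_i$. By Lemma~\ref{lem-work}, the work per level is bounded.
\end{proof}

\section{Conclusion}

Sliding BOSVS keeps the forward sweep, the back substitution, and the form of
the subproblems in the inexact ADMMs of Hager and Zhang. It differs from them
by spreading one accelerated gradient loop per block over many sweeps. With a
line search over rounds and an adaptive restart, the iterates converge for
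arbitrary finite convex $f_i$. The same method attains the optimal order of
calls in every block with a H\"older continuous gradient, and it speeds up
under an error bound, without knowledge of the constants involved.

The results concern the modified method, and Remark~\ref{rem-lower} shows that
its gradient bound fails for the original ones. For $\nu_i=0$, the bound on the
calls exceeds the optimal order by one logarithmic factor. We have not treated
the $O(1/k^2)$ rate that \cite{HZ20} obtains from a known strong convexity
modulus and a growing penalty, and we have not tested the method numerically.

\begin{thebibliography}{99}
\small

\bibitem{AHLL}
D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin,
\emph{Faster first-order primal-dual methods for linear programming using
restarts and sharpness}, Math. Program., 201 (2023), pp.~133--184.

\bibitem{CHYY}
C.~Chen, B.~He, Y.~Ye, and X.~Yuan,
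\emph{The direct extension of ADMM for multi-block convex minimization problems
is not necessarily convergent}, Math. Program., 155 (2016), pp.~57--79.

\bibitem{EB}
J.~Eckstein and D.~P. Bertsekas,
\emph{On the Douglas--Rachford splitting method and the proximal point
algorithm for maximal monotone operators}, Math. Program., 55 (1992),
pp.~293--318.

\bibitem{EY}
J.~Eckstein and W.~Yao,
\emph{Relative-error approximate versions of Douglas--Rachford splitting and
special cases of the ADMM}, Math. Program., 170 (2018), pp.~417--444.

\bibitem{GM}
D.~Gabay and B.~Mercier,
\emph{A dual algorithm for the solution of nonlinear variational problems via
finite element approximation}, Comput. Math. Appl., 2 (1976), pp.~17--40.

\bibitem{GN}
C.~Guzm\'an and A.~Nemirovski,
\emph{On lower complexity bounds for large-scale smooth convex optimization},
J. Complexity, 31 (2015), pp.~1--14.

\bibitem{HZ16}
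W.~W. Hager and H.~Zhang,
\emph{Inexact alternating direction multiplier methods for separable convex
optimization}, arXiv:1604.02494, 2016.

\bibitem{HZ20}
W.~W. Hager and H.~Zhang,
\emph{Convergence rates for an inexact ADMM applied to separable convex
optimization}, arXiv:2001.02503, 2020.

\bibitem{HTY}
B.~He, M.~Tao, and X.~Yuan,
\emph{Alternating direction method with Gaussian back substitution for
separable convex programming}, SIAM J. Optim., 22 (2012), pp.~313--340.

\bibitem{HHXF}
X.~He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang,
\emph{Convergence of iterates and improved rates for accelerated augmented
Lagrangian methods for linearly constrained convex optimization},
arXiv:2605.19467, 2026.

\bibitem{ALiA}
U.~Jang, K.~Sun, W.~Yin, and E.~K. Ryu,
\emph{ALiA: Adaptive linearized ADMM}, arXiv:2602.15000, 2026.

\bibitem{Lan}
G.~Lan, \emph{Gradient sliding for composite optimization},
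Math. Program., 159 (2016), pp.~201--235.

\bibitem{LOZ}
G.~Lan, Y.~Ouyang, and Y.~Zhou,
\emph{Graph topology invariant gradient and sampling complexity for
decentralized and stochastic optimization}, arXiv:2101.00143, 2021.

\bibitem{NN}
A.~S. Nemirovskii and Yu.~E. Nesterov,
\emph{Optimal methods of smooth convex minimization},
USSR Comput. Math. Math. Phys., 25 (1985), pp.~21--30.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin,
\emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes}
Yu.~Nesterov,
\emph{Universal gradient methods for convex optimization problems},
Math. Program., 152 (2015), pp.~381--404.

\bibitem{NG}
N.~T. Nguyen and A.~Gasnikov,
\emph{Sliding methods for H\"older-smooth convex--concave minimax optimization
with bilinear coupling}, arXiv:2608.03846, 2026.

\bibitem{OX}
Y.~Ouyang and Y.~Xu,
\emph{Lower complexity bounds of first-order methods for convex-concave
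bilinear saddle-point problems}, Math. Program., 185 (2021), pp.~1--35.

\bibitem{Rob}
S.~M. Robinson,
\emph{Some continuity properties of polyhedral multifunctions},
Math. Programming Stud., 14 (1981), pp.~206--214.

\bibitem{Roc}
R.~T. Rockafellar,
\emph{Augmented Lagrangians and applications of the proximal point algorithm in
convex programming}, Math. Oper. Res., 1 (1976), pp.~97--116.

\bibitem{RdA}
V.~Roulet and A.~d'Aspremont,
\emph{Sharpness, restart, and acceleration},
SIAM J. Optim., 30 (2020), pp.~262--289.

\bibitem{SS}
M.~V. Solodov and B.~F. Svaiter,
\emph{A hybrid projection-proximal point algorithm},
J. Convex Anal., 6 (1999), pp.~59--70.

\bibitem{WOZL}
Y.~Wu, Y.~Ouyang, Z.~Zhang, and Q.~Luo,
\emph{Universal and parameter-free gradient sliding for composite
optimization}, arXiv:2603.23492, 2026.

\bibitem{ZJ}
J.~Zhang and P.~Jaillet,
\emph{Multi-timescale primal dual hybrid gradient with application to
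distributed optimization}, arXiv:2506.15387, 2025.

\bibitem{ZG}
A.~Zoll and B.~Grimmer,
\emph{A universally optimal primal-dual method for minimizing heterogeneous
compositions}, arXiv:2503.07566, 2025.

\end{thebibliography}
\end{document}
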